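# Indirect Inference for Lévy-driven continuous-time GARCH models with infinite fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the simulation-based Indirect Inference estimator of a COGARCH(1,1) process estimates when the returns have finite variance and infinite fourth moment. The auxiliary autoregression for the squared returns then has no binding function, but the estimator can still be computed. We prove that it is consistent for the variance of the returns and, at rate $\log n$, for their tail index. These two quantities determine a curve in the parameter space. The estimator converges in distribution to a random point of this curve, whose law is absolutely continuous and given by a Bayes-type formula. The proof rests on a functional limit theorem in the parameter: on the scale $(\log n)^{-1/2}$, the sample autocovariances of paths simulated from one Lévy process converge to a stable moving average with Gaussian kernel.

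## 1 Introduction

The COGARCH(1,1) process of Klüppelberg et al. [19] models a log-price as $\int_0^t\sigma_s(\theta)\,dL_s$. Here $\theta=(\beta,\eta,\varphi)$, and the jumps of the Lévy process $L$ also drive the volatility. We observe returns $G_1(\theta_0),\dots,G_n(\theta_0)$ on a grid of fixed size, which we rescale to $1$.

For such data, Haug et al. [17] developed a method of moments, Bibbona and Negri [4] a prediction based estimator, and do Rêgo Sousa and Stelzer [11] a multivariate moment estimator. Following Gouriéroux et al. [16], do Rêgo Sousa, Haug and Klüppelberg [10] introduced the Indirect Inference estimator (IIE)

$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\Big\|\hat\pi_n-\frac1K\sum_{k=1}^K\hat\pi_{n,k}(\theta)\Big\|_\Omega .\tag{1.1}$$

The vector $\hat\pi_n=(\hat\mu_n,\hat a_n,\hat\gamma_n(0))$ contains the sample mean, the Yule–Walker AR$(r)$ coefficients and the sample variance of the squared returns. Its analog $\hat\pi_{n,k}(\theta)$ is computed from the $k$-th simulated Lévy process, which is the same for all $\theta$. In [10] the IIE is shown to be consistent under more than four moments of the returns, and asymptotically normal under more than eight.

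Financial returns often appear to have finite variance and infinite fourth moment. The theoretical autocovariances of the squared returns then do not exist. The criterion (1.1) does not use them, however, and it still returns an estimate. We ask what it estimates.

Let $2\kappa_\theta$ be the tail index of the returns and $\mu_\theta$ their variance. For $1<\kappa_{\theta_0}<2$, every $r\ge3$, every $K$ and every weight matrix $\Omega$, Theorem 4.3 shows that

$$\mu_{\hat\theta_n}\overset{P}{\to}\mu_{\theta_0},\qquad \kappa_{\hat\theta_n}-\kappa_{\theta_0}=O_P(1/\log n),\qquad(\hat a_n,\hat\theta_n)\overset{d}{\to}(Y,\theta(\Phi)).$$

Here $\theta(\varphi)$, $\varphi\in J$, is the curve of parameters with the true variance and tail index, and

$$\mathbb P(\Phi\in d\varphi\mid Y=y)=\frac{\lambda_\varphi(y)\,d\varphi}{\int_J\lambda_\psi(y)\,d\psi}.\tag{1.2}$$

For $K=1$, the function $\lambda_\varphi(y)$ is the product of a Jeffreys-type weight, the limiting likelihood of $\hat a_n$, and a conditional mean speed. Thus a single minimization behaves like a draw from a posterior distribution. For the Variance Gamma noise used in [10], the limit charges every arc of the curve, however far from $\theta_0$.

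The closest earlier results concern one or finitely many parameter values. Random limits of sample autocorrelations are due to Davis and Mikosch [9] and Mikosch and Stărică [23] in discrete time, and to Fasen [12] in continuous time. Mentemeier and Wintenberger [22] and Damek [7] showed that distinct recursions driven by the same noise have asymptotically independent extremes. Damek and Mentemeier [8] found their exact joint tails. For (1.1) we need a continuum of parameters, and in particular the transition from dependence to independence.

Indirect Inference for heavy tails has previously used auxiliary statistics with deterministic limits, as in Garcia et al. [14]. Forneron and Ng [13] obtain a posterior from simulated minimum distance estimators by a different mechanism, namely by reweighting many of them. We know of no earlier limit law for (1.1) in the absence of a binding function.

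The proof has three parts.

(A) Matching the sample mean and variance confines the estimator to a thin neighborhood of the curve. What remains is to find the point of a simulated curve of AR coefficients which is nearest to $\hat a_n$.

(B) The simulated curve decorrelates over parameter distances of order $(\log n)^{-1/2}$. Its local limit is a function of a stable process with the Gaussian kernel of Smith's storm model [25]; see also Hüsler and Reiss [18]. The same square-root scale is familiar from sequential likelihood ratio tests (Siegmund and Venkatraman [24]).

(C) The curve therefore makes about $\sqrt{\log n}$ nearly independent attempts to hit $\hat a_n$. We prove a Poisson limit of the kind described by Aldous [1]. Formula (1.2) is then an analog for curves of the nearest neighbor limit of Cover and Hart [6].

Section 2 introduces the model and the estimator. Section 3 treats (B), and Section 4 treats (C) and (A). Technical proofs are collected in the Appendix.

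Throughout, $\|\cdot\|$ is the $\ell^2$-norm, and finite sequences are extended by zeros. The positive constants $c,C$ may change from line to line. Estimates are meant for large $n$, and "whp" means with probability tending to one.

## 2 COGARCH process, auxiliary AR statistic and Indirect Inference Estimation

### 2.1 The COGARCH process as a field in its parameter

Let $(L_t)_{t\in\mathbb R}$ be a two-sided Lévy process of known law, with Lévy measure $\nu$. We assume:

* **(A1)** $\mathbb EL_1=0$, $\mathbb EL_1^2=1$, and $L_1$ has moments of all orders.
* **(A2)** $\nu$ has a non-zero absolutely continuous part.

A Brownian component, infinite variation and finite activity are all allowed. For $\vartheta=(\eta,\varphi)$ put $X_0=0$ and
$$X_t-X_s=-\eta(t-s)+\sum_{s<v\le t}\log(1+\varphi(\Delta L_v)^2).$$
Then $\mathbb Ee^{pX_t}=e^{t\Psi_\vartheta(p)}$ for $t\ge0$, where
$$\Psi_\vartheta(p)=-p\eta+\int((1+\varphi z^2)^p-1)\,\nu(dz).$$
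On $\mathcal M=\{\vartheta\in(0,\infty)^2:\Psi_\vartheta(1)<0\}$ the function $\Psi_\vartheta$ has a unique positive zero $\kappa_\vartheta>1$, which is smooth in $\vartheta$. We also write $\kappa_\theta$ for it. The stationary model is
$$V_t(\vartheta)=\int_{-\infty}^te^{X_t-X_s}ds\ \ge\frac1\eta,\qquad G_i(\theta)=\sqrt\beta\int_{i-1}^i\sqrt{V_{s-}}\,dL_s,\qquad\mu_\theta=\mathbb EG_1^2=\frac{\beta}{|\Psi_\vartheta(1)|}.$$

We say that $\vartheta^*$ *dominates* $\vartheta$ if $\eta^*\le\eta$ and $\varphi^*\ge\varphi$. In that case $X(\vartheta^*)$ has larger increments than $X(\vartheta)$. As in [10, Lemma 4.3], every compact $\mathcal K\subset\mathcal M$ is dominated by finitely many points of $\mathcal M$. Hence, for some $p>1$,
$$\mathbb E\sup_{\mathcal K}e^{pX_t}\le Ce^{-ct},\qquad\mathbb E\sup_{\mathcal K}V_0^p<\infty.\tag{2.1}$$
Define
$$Z_i=\int_{i-1}^ie^{(X_{s-}-X_{i-1})/2}dL_s,\qquad x_i=V_{i-1}Z_i^2,\qquad\chi_i=e^{X_{i-1}}Z_i^2 .$$
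For $i\ge1$ we have
$$x_i=V_0\chi_i+x_i',\qquad0\le x_i'\le x_i,\tag{2.2}$$
where $\chi$ and $x'$ depend only on the increments of $L$ after time $0$.

By (A2) we can split off from $L$ an independent compound Poisson process with absolutely continuous jumps. Put $d=2r+1$. Let $E_0$ be the event that this process jumps at least twice in each interval $(j-1,j)$, $j\le d$. Let $U\in\mathbb R^{2d}$ contain the first two jump sizes from each interval. Given $E_0$, the vector $U$ has a density and is independent of the remaining noise.

**Lemma 2.1.** *Let $\mathcal K\subset\mathcal M$ be compact.*

*(a) There are versions for which $G_i$ is continuous in $\theta$, and $V_i,Z_i$ are holomorphic on a complex neighborhood of $\mathcal K$. There are i.i.d. variables $D_i\ge1$ with all moments, determined by the increments of $L$ on $[i-1,i]$, such that $|Z_i|^2\le D_i$ on this neighborhood. On $\mathcal K$ they also satisfy*
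$$|G_i^2/\beta-x_i|\le D_i,\qquad e^{X_t-X_s}\le D_i\quad(i-1\le s\le t\le i).$$

*(b) On $E_0$, with $\vartheta$ and the remaining noise fixed, the map $H(U)=(\chi_1,\dots,\chi_d,e^{X_d})$ is real analytic and has rank $d+1$ almost everywhere.*

We put $w_i=D_iV_{i-1}$, so that $|x_i|\le|w_i|$, and write $x=(x_i)_{i=1}^n$ and $w=(w_i)_{i=1}^n$. The next lemma is a uniform version of the known Pareto tail; see Goldie [15] and Klüppelberg et al. [20].

**Lemma 2.2.** *As $y\to\infty$, $y^{\kappa_\vartheta}\mathbb P(V_0(\vartheta)>y)\to C_\vartheta$ uniformly on compact subsets of $\mathcal M$. The limit $C_\vartheta$ is positive and continuous.*

### 2.2 The Yule–Walker map

For a sequence $x$ let $S(x)=(\sum_ix_ix_{i+j})_{j=0}^r$. Let $\mathcal P\subset\mathbb R^{r+1}$ be the open cone of vectors whose Toeplitz matrix is positive definite. On $\mathcal P$ define
$$F(S)=\big((S_{|i-j|})_{i,j=1}^r\big)^{-1}(S_1,\dots,S_r)^\top .$$
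Together with the innovation variance, $F$ maps $\mathcal P$ diffeomorphically onto the parameter set of causal AR$(r)$ models; see Brockwell and Davis [5, Chapters 5 and 8]. Thus $F$ is a bounded, scale invariant submersion.

Put $a(x)=F(S(x))$ for real $x\neq0$, and $a(0)=0$. Let $\rho(x)^2$ be the smallest eigenvalue of the Toeplitz matrix of $S(x)$. Then $\rho(x)\le\|x\|$.

**Lemma 2.3.** *(a) $|a(x)-a(y)|\le C\|x-y\|/\rho(x)$.*

*(b) Let $x(z)$ be holomorphic with $\|x(z)\|\le M$ for $|z|\le2$, and real and non-zero on $[-1,1]$. Then the curve $a(x(t))$, $|t|\le1$, has length at most $C+C\log(M/\rho(x(0)))$.*

### 2.3 Indirect Inference Estimation

Put $g(\vartheta)=\beta^{-1}(G_i^2(\theta)-\hat\mu_n(\theta))_{i=1}^n$. Then $\hat a_n(\theta)=a(g)$ and $\hat\gamma_n(0;\theta)=\beta^2\|g\|^2/n$. Lemma 2.1, (2.1) and the ergodic theorem in $C(\mathcal K)$ give
$$\sup_{\mathcal K}|\hat\mu_n(\theta)-\mu_\theta|/\beta\to0\ \text{ a.s.},\qquad\sup_{\mathcal K}\|g-x\|=O_P(\sqrt n).\tag{2.3}$$

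Fix $r\ge3$, $K\ge1$ and a positive definite matrix $\Omega$, and put $\|v\|_\Omega=(v^\top\Omega v)^{1/2}$. The data and the $K$ simulated fields are driven by independent copies of $L$. The IIE $\hat\theta_n$ is any measurable minimizer in (1.1). We assume:

* **(A3)** $\kappa:=\kappa_{\theta_0}\in(1,2)$.

The parameters with the true tail index and variance are $\theta(\varphi)=(\beta(\varphi),\eta(\varphi),\varphi)$, where
$$\eta(\varphi)=\frac1\kappa\int((1+\varphi z^2)^\kappa-1)\,\nu(dz),\qquad\beta(\varphi)=\mu_{\theta_0}\Big(\eta(\varphi)-\varphi\int z^2\nu(dz)\Big).$$

* **(A4)** $\Theta\subset(0,\infty)\times\mathcal M$ is compact. The set $J=\{\varphi:\theta(\varphi)\in\Theta\}$ is an interval $[\varphi_-,\varphi_+]$ with $\varphi_-<\varphi_0<\varphi_+$, and $\theta(\varphi)$ is interior to $\Theta$ for $\varphi_-<\varphi<\varphi_+$.

Since $\beta(\cdot)$ and $\eta(\cdot)$ increase strictly, (A4) holds for every compact box in $(0,\infty)\times\mathcal M$ with $\theta_0$ in its interior.

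Fix a compact interval $I\subset(0,\infty)$ whose interior contains the third coordinates of $\Theta$. Our estimates hold for every such interval, so arguments may leave $I$ by $o(1)$. Let $\mathcal K\subset\mathcal M$ be a compact neighborhood of the projections of $\Theta$ and $\theta(I)$. A single argument $\varphi$ stands for $(\eta(\varphi),\varphi)$.

We equip $\mathbb R^r$ with the Euclidean norm
$$|v|=\min_{v',v''\in\mathbb R}\|(v',v,v'')\|_\Omega .\tag{2.4}$$
Lengths, volumes and densities refer to this norm. For $\epsilon\le1$, the $\epsilon$-neighborhood of a curve of length $\ell$ satisfies
$$\text{volume}\le C(1+\ell)\,\epsilon^{r-1}.\tag{2.5}$$

## 3 Auxiliary AR model – stable limits in the parameter

Put $T=\sqrt{\log n}$, $u=n^{1/\kappa}$, $\alpha=\kappa/2$ and $\epsilon_n=T^{-1/(r-1)}$. Define
$$m(\varphi)=\Psi_\varphi'(\kappa),\qquad\iota(\varphi)=\int z^4(1+\varphi z^2)^{\kappa-2}\nu(dz),\qquad\omega(\varphi)=\sqrt{\kappa\,\iota(\varphi)/m(\varphi)} .$$
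A sequence is *tame* if it is bounded by a power of $T$, and *negligible* if it is $O(T^{-k})$ for every $k$. Random variables $R_n\ge0$ are negligible if $\mathbb P(R_n>T^{-k})$ is negligible for every $k$.

### 3.1 Preliminary results

We first describe a large volatility as a function of the parameter.

**Proposition 3.1.** *Let $\varphi_n\to\varphi$ in $I$ and $\log y_n\sim\log u$. Conditionally on $V_0(\varphi_n)>y_n$, and locally uniformly in $t$,*
$$\frac{V_0(\varphi_n+t/T)}{y_n}\overset{d}{\to}\Pi\,\xi(\omega(\varphi)t),\qquad\xi(t)=\exp\Big\{\frac{t\mathcal N-t^2/2}{\kappa}\Big\}.$$
*Here $\mathcal N$ is standard normal and independent of $\Pi$, and $\mathbb P(\Pi>v)=v^{-\kappa}$ for $v\ge1$. Under the same conditioning,*
$$\sup_{|t|\le\sqrt T}e^{|t|}\,V_0(\varphi_n+t/T)/y_n=O_P(1).$$

*Proof.* By time reversal we may take $V_0=\int_0^\infty e^{X_s}ds$, jointly in the parameter. Let $\tau$ be the first time at which $X(\varphi_n)$ exceeds $\log(y_nT^{-3})$. On $\{\tau<\infty\}$,
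$$V_0(\psi)=R(\psi)+e^{X_\tau(\psi)}V'(\psi),\qquad R(\psi)=\int_0^\tau e^{X_s(\psi)}ds,$$
where $V'$ is an independent copy of the field $V_0$.

Let $Q_n$ be the measure with density process $e^{\kappa X_t(\varphi_n)}$. Under $Q_n$ the jumps have intensity $(1+\varphi_nz^2)^\kappa\nu(dz)$. Write $\dot X,\ddot X$ for the derivatives of $\psi\mapsto X(\psi)$ at $\varphi_n$. Under $Q_n$ the Lévy processes $X,\dot X,\ddot X$ have means $m,0,-\kappa\iota$ per unit time, and $\dot X_1$ has variance $\iota$. All their moments are bounded in $n$.

Doob's inequality gives $\tau/T^2\to1/(\kappa m)$ in $Q_n$-probability. Up to time $\tau$, no jump of $X(\varphi_n)$ exceeds $\log T$ whp. Since $R(\varphi_n)\le\tau y_nT^{-3}=o_P(y_n)$, the level $y'=(y_n-R(\varphi_n))e^{-X_\tau(\varphi_n)}$ lies in $[T,T^3]$ whp.

Let $\bar F_n$ be the tail of $V_0(\varphi_n)$. Given $V_0(\varphi_n)>y_n$, the law of the path stopped at $\tau<\infty$ has $Q_n$-density
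$$e^{-\kappa X_\tau(\varphi_n)}\bar F_n(y')/\bar F_n(y_n).$$
By Lemma 2.2 this density tends to $1$ in probability. Its mean is at most $1$, so it converges in $L^1$. We may therefore give the stopped path the law $Q_n$ and condition $V'$ on $V'(\varphi_n)>y'$. Then $V'(\varphi_n)/y'$ converges to $\Pi$, independently of the stopped path.

Next we show that $V'$ is nearly constant. Put $B_s=s+\sum_{v\le s}1\wedge(\Delta L_v)^2$, so that $|\partial_\psi X_s|\le CB_s$. With $s_0=T^{1/4}$,
$$|\partial_\psi\log V_0(\psi)|\le CB_{s_0}+C\int_{s_0}^\infty B_se^{X_s(\psi)}ds .$$
By (2.1) and Hölder's inequality, the supremum of the integral over $\psi$ has mean at most $Ce^{-cs_0}$. As $B$ has bounded jumps, $B_{s_0}\le Cs_0$ outside an event of negligible probability. The conditioning event for $V'$ has probability at least $cT^{-6}$. Hence $V'(\varphi_n+t/T)/V'(\varphi_n)\to1$ in probability, uniformly for $|t|\le\sqrt T$.

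The third derivative of $X_s(\psi)$ is bounded by $CB_s$. So, uniformly for $s\le\tau$ and $|t|\le\sqrt T$,
$$X_s(\varphi_n+t/T)-X_s(\varphi_n)=t\,\frac{\dot X_s}{T}-t^2\Big(\frac{\kappa\iota s}{2T^2}+o_P(1)\Big),\qquad\sup_{s\le\tau}\frac{|\dot X_s|}T=O_P(1).\tag{3.1}$$
Anscombe's theorem gives $\dot X_\tau/T\overset{d}{\to}\omega\mathcal N/\kappa$. Both assertions thus hold for the term $e^{X_\tau}V'$.

Finally, $e^{X_s(\varphi_n)}\le y_n^{2/3}$ on $[0,\tau/2]$ whp, and $e^{X_s(\varphi_n)}\le y_nT^{-3}$ on $[\tau/2,\tau)$. With (3.1) this gives $\sup_{|t|\le\sqrt T}e^{|t|}R(\varphi_n+t/T)=o_P(y_n)$. ∎

We now introduce independent blocks of length $b=\lceil e^{(\log T)^2}\rceil$. At the start of each block, replace the field $V$ by an independent copy, and continue with the original noise. This defines $\tilde V$.

Keep an independent Poisson number of initial blocks, with mean $n/b$. In these blocks put $\tilde x_i=\tilde V_{i-1}Z_i^2$ and $\tilde w_i=\tilde V_{i-1}D_i$, except at the last $r$ indices of each block. All other entries are zero. Then
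$$S_n(\varphi)=u^{-2}S(\tilde x(\varphi))$$
is a Poisson sum of i.i.d. block contributions.

Put $\tau_\varphi=\log u/m(\varphi)$ and $h_n=C_0T^{-2}\log T$, where $C_0$ is so large that $e^{h_n\tau_\varphi}\ge T^3$ on $I$.

**Lemma 3.2.** *(a) Let $\gamma>0$. For $\varphi\in I$, $|h|\le h_n$ and $i\le n$,*
$$|e^{-h\tau_\varphi}x_i(\eta(\varphi)-h,\varphi)-x_i(\varphi)|\le T^{\gamma-1}w_i(\varphi)+e_i(h,\varphi),$$
*where $\sup_{h,\varphi}\|e(h,\varphi)\|/u$ is negligible. The same holds with $w_i$ on the left.*

*(b) $\sup_I(\|x-\tilde x\|+\|w-\tilde w\|)/u$ is negligible.*

*(c) Let $I_1,I_2,\ldots\subset I$ be intervals at mutual distances at least $T^{-3/4}$. There are sequences $\tilde x^{[l]}(\varphi)$ such that the fields $S(\tilde x^{[l]})$ are independent and $\max_l\sup_{I_l}\|\tilde x-\tilde x^{[l]}\|/u$ is negligible.*

An interval $[\varphi-1/T,\varphi+1/T]$ is called a *window*. We attach to it the quantities
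$$M(\varphi)=\sup_{z\in\mathbb C,\,|z|\le2}\frac{\|\tilde w(\varphi+z/T)\|}{u},\qquad N(\varphi)=\sup_{|t|\le1}\frac{u}{\rho(\tilde x(\varphi+t/T))}.$$

Let $E$ be an event determined by the noise on a fixed interval $[0,d']$. Let $\delta\in[1/T,1]$ and $c_0=\frac12\min_Ie^{-\omega^2/(2\kappa)}$. In a block, let $\sigma$ be the first integer time, at least $d'+r$ steps before its end, with
$$\delta u<\tilde V_\sigma(\varphi)\le2\delta u,\qquad\inf_{|t|\le1}\tilde V_\sigma(\varphi+t/T)\ge c_0\delta u.\tag{3.2}$$
The block is *$(E,\delta)$-marked at $\varphi$* if $\sigma$ exists and $E$ occurs for the noise after $\sigma$.

**Lemma 3.3.** *Uniformly in $\varphi\in I$ the following hold.*

*(a) $\mathbb EM(\varphi)^p\le C_p$ for $1\le p<\kappa$. The radius $2$ may be replaced by any fixed radius.*

*(b) The number of $(E,\delta)$-marked blocks is Poisson with mean at least $c\,\mathbb P(E)\delta^{-\kappa}$.*

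*(c) $\mathbb P(N(\varphi)>R)\le Ce^{-cR}$ for $1\le R\le T$.*

*Proof.* (a) For $\psi=\varphi+z/T$ we have $|V_i(\psi)|\le V_i(\operatorname{Re}\eta(\psi),|\psi|)$ and $\operatorname{Re}\eta(\psi)=\eta(|\psi|)+O(T^{-2})$. The majorant thus has tail index $\kappa'=\kappa+O(T^{-2})$, and $u^{\kappa'}\asymp n$. Lemma 2.2 gives $\mathbb P(|w_1(\psi)|>y)\le Cy^{-\kappa'}$. Since $\kappa<2$,
$$\mathbb P(\|\tilde w(\psi)\|>su)\le n\,\mathbb E\big[1\wedge|w_1(\psi)/(su)|^2\big]\le Cs^{-\kappa'}.$$
Cauchy's formula on a larger circle and Jensen's inequality give (a).

(b) By Proposition 3.1, a given time satisfies (3.2) with probability at least $c(\delta u)^{-\kappa}$. Given the past at $\sigma$, the expected number of such times in the block is at most
$$1+\sum_{j\ge1}\mathbb P(e^{X_j}>1/4)+b\,\mathbb P(V_0>\delta u/2)\le C.$$
So $\sigma$ exists with probability at least $cb(\delta u)^{-\kappa}$. The noise after $\sigma$ is independent of the past, and (b) follows.

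(c) By Lemma 2.1(b), almost surely on $E_0$ we have $\chi_1>0$ and the Hankel matrix $(\chi_{1+i+j})_{i,j=0}^r$ is non-singular. By continuity and compactness there are finitely many events $E_1,E_2,\dots$ of positive probability, determined by the noise on $[0,d]$, with the following property. For each $\vartheta\in\mathcal K$, one of them implies
$$D_1,\dots,D_d\le C,\qquad\chi_1\ge c,\qquad\text{least singular value of }(\chi_{1+i+j})\ge c\tag{3.3}$$
throughout the $c$-neighborhood of $\vartheta$.

Take a block marked with the event belonging to $\varphi$. By (2.2), the Hankel matrix of $\tilde x_{\sigma+1},\dots,\tilde x_{\sigma+d}$ has least singular value at least $c\delta u$ on the whole window. This is a lower bound for $\rho(\tilde x)$. Now apply (b) with $\delta=C/R$; bounded values of $R$ are absorbed by the constant. ∎

For the $K$ simulated paths, let $M$ and $N$ denote the maxima over the paths, and put
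$$A_n(\varphi)=\frac1K\sum_{k=1}^Ka(\tilde x^{(k)}(\varphi)),\qquad\dot A_n=\frac1T\frac{dA_n}{d\varphi}.$$
We set $\dot A_n=0$ where one of the sequences vanishes. The event $\mathcal E_n=\{\sup_IN\le(\log T)^2\}$ fails with negligible probability. On $\mathcal E_n$, Lemma 2.3(a) and Cauchy's estimate bound $|\dot A_n|$ on a window by $CMN$. By Lemma 3.3 and Hölder's inequality,
$$\sup_{\varphi\in I}\mathbb E\big[(M(\varphi)N(\varphi))^p;\mathcal E_n\big]\le C_p,\qquad1\le p<\kappa.\tag{3.4}$$
Since $\kappa>1$, the speed and the length of $A_n$ on a window are uniformly integrable on $\mathcal E_n$.

### 3.2 A functional limit theorem

For $\lambda\in[0,\infty)^{r+1}$, with $\chi=\chi(\varphi)$ and $C_\varphi$ from Lemma 2.2, put
$$\mathcal L_\varphi(\lambda)=C_\varphi\Gamma(1-\alpha)\,\mathbb E\big[\langle\lambda,S(\chi_1,\chi_2,\dots)\rangle^\alpha-\langle\lambda,S(\chi_2,\chi_3,\dots)\rangle^\alpha\big].$$

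**Theorem 3.4.** *The function $\mathcal L_\varphi$ is the Laplace exponent of a two-sided $\alpha$-stable subordinator $\Xi_\varphi$ with $r+1$ components. If $\varphi_n\to\varphi$ in $I$, then*
$$S_n(\varphi_n+t/T)\overset{d}{\to}S^\varphi(t):=(2\pi)^{-1/\kappa}\int_{\mathbb R}e^{-(\omega(\varphi)t-s)^2/\kappa}\,\Xi_\varphi(ds),$$
*locally uniformly in $t$ and together with all derivatives. The limit is stationary, real analytic and $\mathcal P$-valued.*

By (2.3) and Lemma 3.2(b), the rescaled sample autocovariances $u^{-2}S(g(\varphi_n+t/T))$ have the same locally uniform limit.

*Proof.* Lemma 3.3(a) gives tightness as holomorphic functions on every disc. By Lemma 3.3(c), limit points take values in $\mathcal P$ for real $t$. To identify them we use a telescoping argument, as in Bartkiewicz et al. [3].

Fix finitely many $t_l\in\mathbb R$ and $\lambda_l\in[0,\infty)^{r+1}$. Put $\psi_l=\varphi_n+t_l/T$ and
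$$Y_i=u^{-2}\sum_{l,j}\lambda_{l,j}\,x_i(\psi_l)x_{i+j}(\psi_l).$$
By Lemma 2.1, $Y_1\le D'\sum_l(V_0(\psi_l)/u)^2$, where $D'$ is integrable and independent of $V_0$. Hence $n\mathbb E[1\wedge Y_1]\le C$, and boundary terms of the blocks change the Laplace exponent by $O(1/b)$. Therefore
$$-\log\mathbb Ee^{-\sum_l\langle\lambda_l,S_n(\psi_l)\rangle}=\frac1b\sum_{k=1}^bn\,\mathbb E\big[e^{-(Y_2+\dots+Y_k)}-e^{-(Y_1+\dots+Y_k)}\big]+o(1).$$
The summands are bounded. It suffices to find their limit when $k\to\infty$ with $k\le b$.

Put $\xi_l=\xi(\omega t_l)$ and $\Sigma_i=\langle\sum_l\xi_l^2\lambda_l,S(\chi_i,\chi_{i+1},\dots)\rangle$. In (2.2) we have $\chi(\psi_l)\to\chi(\varphi)$ in $\ell^2$ by (2.1), and $\sum_{i\le b+r}x_i'=O_P(b)=o_P(u)$. By Proposition 3.1, the contribution of $\{V_0(\varphi_n)>\delta u\}$ to a summand tends to
$$C_\varphi\int_\delta^\infty\mathbb E\big[e^{-v^2\Sigma_2}-e^{-v^2\Sigma_1}\big]\kappa v^{-\kappa-1}dv .$$

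The complement contributes at most $C\sum_ln\,\mathbb E[1\wedge(V_0(\psi_l)/u)^2;V_0(\varphi_n)\le\delta u]$. By Lemma 2.2 and Proposition 3.1, the $l$-th term of this sum converges to
$$C_\varphi\int_0^\infty(1\wedge v^2)\kappa v^{-\kappa-1}dv-C_\varphi\int_\delta^\infty\mathbb E[1\wedge v^2\xi_l^2]\,\kappa v^{-\kappa-1}dv .$$
This vanishes as $\delta\downarrow0$, because $\mathbb E\xi_l^\kappa=1$. The limiting exponent is thus
$$C_\varphi\Gamma(1-\alpha)\mathbb E[\Sigma_1^\alpha-\Sigma_2^\alpha]=\mathbb E\,\mathcal L_\varphi\Big(\sum_l\xi_l^2\lambda_l\Big)=\int\mathcal L_\varphi\Big((2\pi)^{-1/\kappa}\sum_le^{-(\omega t_l-s)^2/\kappa}\lambda_l\Big)ds .$$
In the last step we moved the normal density inside $\mathcal L_\varphi$, which is homogeneous of degree $\alpha$.

The case of the single point $t=0$ shows that $e^{-\mathcal L_\varphi}$ is the Laplace transform of a strictly $\alpha$-stable law. The last integral is then the Laplace exponent of $(S^\varphi(t_l))_l$. ∎

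Let $A^\varphi(t)$ be the average of $K$ independent copies of $F(S^\varphi(t))$. This process is the limit of $A_n(\varphi_n+t/T)$, and we write $\dot A^\varphi$ for its derivative.

### 3.3 Convergence in total variation and absence of returns

The estimator depends on $A_n$ at the spatial scale $\epsilon_n\to0$, which weak convergence does not control. We use the jump sizes $U$ to obtain more.

Fix $\delta\in(0,1]$. Let $\mathcal B_n$ be the event that the first path has an $(E_0,\delta)$-marked block at $\varphi_n$. On $\mathcal B_n$, take $\sigma$ and $U$ from the first such block. Let $\mathcal G_n$ be generated by all the simulation randomness except $U$.

**Proposition 3.5.** *Let $\varphi_n\to\varphi$ in $I$.*

*(a) The laws of $S^\varphi(0)$ and $A^\varphi(0)$ are absolutely continuous. For bounded continuous $f$, in total variation,*
$$\mathbb E[f(\dot A_n(\varphi_n));A_n(\varphi_n)\in\cdot\,]\to\mathbb E[f(\dot A^\varphi(0));A^\varphi(0)\in\cdot\,].$$

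*(b) If $B_n\subset\mathbb R^r$ are $\mathcal G_n$-measurable sets whose volumes tend to $0$ in probability, then $\mathbb P(\mathcal B_n,\,A_n(\varphi_n)\in B_n)\to0$.*

*Proof.* We use the following fact (Alexandrova et al. [2]). Let $\Upsilon_n\to\Upsilon$ in $C^1_{\rm loc}$ on an open Euclidean set, let $\Upsilon$ have surjective derivative a.e., and let $q_n\to q$ in $L^1$. Then the image of $q_n$ under $\Upsilon_n$ converges in total variation to the image of $q$ under $\Upsilon$, which is absolutely continuous.

Condition on $\mathcal B_n$. For $\psi=\varphi_n+z/T$ put $y=u^{-1}(\tilde x_{\sigma+1},\dots,\tilde x_{\sigma+d},\tilde V_{\sigma+d})$. With unit vectors $\mathbf e_i$, (2.2) gives
$$\frac{\tilde x}{u}=x^0+\sum_{j\le d}y_j\mathbf e_{\sigma+j}+y_{d+1}x^1,\qquad y=\frac{\tilde V_\sigma}{u}H(U)+\frac1uH_1(U).$$
The sequences $x^0,x^1$ are $\mathcal G_n$-measurable and vanish at $\sigma+1,\dots,\sigma+d$. The random functions $H,H_1$ are smooth in $U$ and holomorphic in $\psi$, and their law does not depend on $n$. By (2.1) and Lemma 3.3(a), the quantities $\|x^1\|$ and $\tilde V_\sigma/u$, and hence $\|x^0\|$, are bounded in probability uniformly for $|z|\le2$.

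Consequently, $S_n(\varphi_n)$ and its $t$-derivative are tight in $C^1_{\rm loc}$ as random functions of $U$. Pass to a convergent subsequence, jointly with the other paths, and to a Skorokhod representation.

The limit of $S_n(\varphi_n)$ has the form $P(vH(U))$ with $v\in[\delta,2\delta]$. Here $P$ is a quadratic polynomial map. Its terms of degree two in $y_1,\dots,y_{r+1}$ are $S(y_1,\dots,y_{r+1})$, whose Jacobian at $(1,0,\dots,0)$ is $\operatorname{diag}(2,1,\dots,1)$. The corresponding minor of the derivative of $P$ is therefore a non-zero polynomial. By Lemma 2.1(b), the limit map has rank $r+1$ a.e. By Theorem 3.4 it takes values in $\mathcal P$ almost surely.

Since $F$ is a submersion, the quoted fact applies to $S_n(\varphi_n)$ and to $A_n(\varphi_n)$, with $q_n$ equal to the density of $U$ times $f(\dot A_n(\varphi_n))$. Thus the weighted conditional laws given $\mathcal G_n$ converge in total variation to absolutely continuous measures. Every subsequence has such a further subsequence, which proves (b).

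After taking expectations, the measures in (a), restricted to $\mathcal B_n$, are relatively compact in total variation and have absolutely continuous limit points. Also $\mathbb P(\mathcal B_n^c)\le e^{-c\delta^{-\kappa}}$, and $\delta$ is arbitrary. The same therefore holds without the restriction, and Theorem 3.4 identifies the limit. ∎

**Proposition 3.6.** *Let $\varphi_n\to\varphi$ in $I$. Then $\dot A^\varphi(0)\ne0$ a.s., and for all $s,t_0>0$,*
$$\mathbb P\Big(\min_{t_0\le|t|\le\sqrt T}|A_n(\varphi_n+t/T)-A_n(\varphi_n)|\le s\epsilon_n\Big)\to0 .$$

*Proof.* **Step 1. Bounded $t$.** The stable law of $\Xi_\varphi(1)$ is absolutely continuous, so the modulus of its characteristic function at $v$ is at most $e^{-c\|v\|^\alpha}$. Distinct translates of the Gaussian kernel are linearly independent. Hence $(S^\varphi(0),S^\varphi(t))$ has a bounded density, uniformly for $t$ in a compact set $C'\not\ni0$.

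Condition on the other $K-1$ paths. Restrict to the event that the first path stays in a fixed compact subset of $\mathcal P$ on $C'\cup\{0\}$ and that $A^\varphi$ has a fixed Lipschitz constant there. If $A^\varphi(t)=A^\varphi(0)$ for some $t\in C'$, then $|A^\varphi(t')-A^\varphi(0)|\le C\zeta$ at one of the $O(1/\zeta)$ points $t'$ of a $\zeta$-net. Each of these events has probability $O(\zeta^r)$, because $F$ is a submersion. Letting $\zeta\downarrow0$ and removing the restrictions shows that a.s. $A^\varphi(t)\neq A^\varphi(0)$ for all $t\ne0$.

In particular, the analytic path $A^\varphi$ is not constant. Its derivative has only isolated zeros, so stationarity gives $\dot A^\varphi(0)\ne0$ a.s. Theorem 3.4 now proves the claim on every bounded range of $t$.

**Step 2. Large $t$.** It remains to treat $t_n\le|t|\le\sqrt T$ for an arbitrary sequence $t_n\to\infty$. On $\mathcal B_n$, delete from the first path the entries after $\sigma$ in the first marked block. The resulting sequence $\tilde x^\circ$ and curve $A_n^\circ$ are $\mathcal G_n$-measurable.

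Since $n\mathbb P(V_0(\varphi_n)>\delta u)$ is bounded, Proposition 3.1 and a union bound over time give $\tilde V_\sigma(\varphi_n+t/T)\le O_P(u)e^{-|t|}$, uniformly for $|t|\le\sqrt T$. By (2.1) and (2.2),
$$\|(\tilde x-\tilde x^\circ)(\varphi_n+t/T)\|\le O_P(u)e^{-|t|}+O_P(b)=O_P(u)e^{-|t|}.$$
By Lemma 3.3(c), whp $u/\rho(\tilde x(\varphi_n+t/T))\le|t|$ on the whole range $t_n\le|t|\le\sqrt T$. Lemma 2.3(a) then gives $|A_n-A_n^\circ|\le t^{-2}$ there whp.

Let $B_n$ be the union, over this range, of the closed balls of radius $t^{-2}+s\epsilon_n$ around $A_n^\circ(\varphi_n+t/T)$. Whp it is covered by the balls of radius $2t^{-2}+s\epsilon_n$ around $A_n(\varphi_n+t/T)$. By (2.5) and (3.4), the expected volume of the latter union on $\mathcal E_n$ is at most
$$C\sum_{t_n-1\le j\le\sqrt T}(j^{-2}+\epsilon_n)^{r-1}\to0 .$$
On $\mathcal B_n$ and whp, a return in this range implies $A_n(\varphi_n)\in B_n$. Apply Proposition 3.5(b) and let $\delta\downarrow0$. ∎

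## 4 IIE of the COGARCH process – partial consistency and limit distribution

### 4.1 The nearest point of the simulated curve

Let $p_\varphi$ be the density of $F(S^\varphi(0))$. Define
$$\lambda_\varphi(y)\,dy=\mathbb E\big[|\dot A^\varphi(0)|;\,A^\varphi(0)\in dy\big],\qquad\Lambda_{J'}(y)=\int_{J'}\lambda_\varphi(y)\,d\varphi .\tag{4.1}$$
Thus $\lambda_\varphi$ is the expected length of $A^\varphi$ per unit time and unit volume. Let $Y$ have density $p_{\varphi_0}$ and be independent of the simulations.

**Lemma 4.1.** *The map $\varphi\mapsto\lambda_\varphi\in L^1$ is continuous, and $\lambda_\varphi>0$ a.e. on $\{p_\varphi>0\}$. If $J'$ is an interval with $\varphi_0$ in its interior, then $\Lambda_{J'}(Y)>0$ a.s.*

*Proof.* By Proposition 3.5(a) and (3.4), whenever $\varphi_n\to\varphi$,
$$\mathbb E\big[|\dot A_n(\varphi_n)|;\,\mathcal E_n,\,A_n(\varphi_n)\in dy\big]\to\lambda_\varphi(y)\,dy\quad\text{in total variation.}\tag{4.2}$$
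Convergence along all such sequences implies continuity of the limit.

Let $B\subset\{p_\varphi>0\}$ have positive volume. Given $\zeta>0$, choose a ball of which $B$ fills at least the fraction $1-\zeta$. For $K$ independent uniform points of this ball, all the points and their mean lie in $B$ with probability at least $1-(K+K^r)\zeta$. This is positive for small $\zeta$, so $\mathbb P(A^\varphi(0)\in B)>0$. Since the speed is a.s. positive, $\int_B\lambda_\varphi>0$.

Finally, if $\Lambda_{J'}=0$ on a set $B$, then $\int_B\lambda_{\varphi_0}=0$ by continuity. Hence $\mathbb P(Y\in B)=0$. ∎

Put $\Delta_n(J')=\inf_{\varphi\in J'}|A_n(\varphi)-Y|$, and let $c_r$ be the volume of the unit ball in dimension $r-1$.

**Proposition 4.2.** *Let $J_1,\dots,J_k\subset I$ be non-overlapping compact intervals. Then $(Y,(\Delta_n(J_i)/\epsilon_n)_i)\overset{d}{\to}(Y,(W_i)_i)$ in $\mathbb R^r\times[0,\infty]^k$. Given $Y$, the $W_i$ are independent with*
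$$\mathbb P(W_i>s\mid Y)=\exp\{-c_rs^{r-1}\Lambda_{J_i}(Y)\}.$$

*Proof.* Cut the $J_i$ into stretches $I_l$ of length $T^{-1/2}$, separated by gaps of length at least $T^{-3/4}$, so that the remainder is covered by $O(T^{3/4})$ windows. By (2.5) and (3.4), the $s\epsilon_n$-neighborhood of the image of the remainder has volume $o_P(1)$. We may ignore it.

Fix $i$. Let $\ell_n$ be the arc length measure in $\mathbb R^r$ of $A_n$ on the stretches in $J_i$. By (4.2) and bounded convergence, $T^{-1}\mathbb E[\ell_n;\mathcal E_n]\to\Lambda_{J_i}(y)\,dy$ in total variation.

Apply Lemma C.1 to each stretch, with $\epsilon=s\epsilon_n$. By Theorem 3.4 and Proposition 3.6, a parameter at distance at least $1/T$ from the ends of its stretch is $\zeta$-flat whp. By (3.4), the expected length of the non-flat part is therefore $o(T)$. Put
$$q_l(y)=\mathbb P\big(\mathcal E_n,\ \operatorname{dist}(y,A_n(I_l))\le s\epsilon_n\big).$$
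Since $\epsilon^{r-1}=s^{r-1}/T$, letting first $n\to\infty$ and then $\zeta\downarrow0$ yields
$$\sum_{l:\,I_l\subset J_i}q_l\to c_rs^{r-1}\Lambda_{J_i}\quad\text{in }L^1 .\tag{4.3}$$
The same holds for every subinterval of $J_i$. Covering $J_i$ by short overlapping intervals shows that $\max_lq_l\to0$ in measure.

By Lemmas 3.2(c) and 2.3(a), the restrictions of $A_n$ to the stretches are at negligible distance from independent curves. All curves lie in a fixed bounded set. Varying $s$ slightly shows that the hitting probabilities $q_l'$ of the independent curves also satisfy (4.3), and that their maximum tends to $0$ in measure.

Use the radius $s_i\epsilon_n$ on $J_i$. Then
$$\prod_l(1-q_l'(y))\to\exp\Big\{-c_r\sum_is_i^{r-1}\Lambda_{J_i}(y)\Big\}\quad\text{in measure.}$$
Varying the $s_i$ once more and integrating against $p_{\varphi_0}$ gives the claim. ∎

### 4.2 Limit distribution of the IIE

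**Theorem 4.3 (The IIE with infinite fourth moment).** *Assume (A1)–(A4) and $r\ge3$. Then, as $n\to\infty$:*

*(a) $\mu_{\hat\theta_n}\overset{P}{\to}\mu_{\theta_0}$ and $\kappa_{\hat\theta_n}-\kappa_{\theta_0}=O_P(1/\log n)$.*

*(b) $(\hat a_n,\hat\theta_n)\overset{d}{\to}(Y,\theta(\Phi))$, where $(Y,\Phi)$ has the density*
$$p_{\varphi_0}(y)\,\frac{\lambda_\varphi(y)}{\Lambda_J(y)},\qquad y\in\mathbb R^r,\ \varphi\in J .$$
*In particular, none of the three components of $\hat\theta_n$ is consistent.*

*Proof.* Write $\eta=\eta(\varphi)-h$, and call $\{|h|\le h_n\}$ the strip. Let $\bar a_n(\vartheta)=K^{-1}\sum_ka(g^{(k)}(\vartheta))$. Cover $I$ by $O(T)$ windows, with quantities $M_j,N_j$. Fix $1<p<\kappa$ and $0<\gamma<1-1/p$, so that $\gamma<1/2$. Lemma 3.3(a) gives
$$\sum_jM_j^p=O_P(T).\tag{4.4}$$

**Step 1. The data.** Apply Section 3 to the data, with one path and $\varphi_n=\varphi_0$. By (2.3), Lemmas 2.3(a) and 3.2(b) and Proposition 3.5(a), we can couple the data with $Y$, independently of the simulations, so that $\hat a_n-Y=o_P(\epsilon_n)$. Moreover, $n\hat\gamma_n(0)/u^2$ is tight in $(0,\infty)$, and $u^2/n$ grows like a power of $n$.

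**Step 2. Outside the strip.** We claim that whp, for every simulated path and all $\vartheta\in\mathcal K$ with $\varphi\in I$,
$$\|g(\vartheta)\|\le u/T\ \text{ if }h\le-h_n,\qquad\|g(\vartheta)\|\ge uT\ \text{ if }h\ge h_n.\tag{4.5}$$
By (4.4) and Lemma 3.2(b), $\sup_I\|w\|\le uT$ whp. For $h\le-h_n$, monotonicity and Lemma 3.2(a) give $\|x(\vartheta)\|\le\|w(\eta(\varphi)+h_n,\varphi)\|\le3uT^{-2}$.

For the lower bound, Lemma 3.3(b) shows that whp every window center has an $(E_l,1/T)$-marked block for each of the events in (3.3). Choose the event belonging to $\vartheta$ and put $i=\sigma+1$. Then $\tilde w_i(\varphi)\ge c_0u/T$ and $Z_i(\vartheta)^2\ge cD_i$. By Lemma 3.2(b), $i\le n$ and $w_i(\varphi)\ge cu/T$. For $h\ge h_n$, monotonicity and Lemma 3.2(a) give $x_i(\vartheta)\ge cuT^2$. Together with (2.3), this proves (4.5).

**Step 3. Inside the strip.** By (2.3) and Lemma 3.2, whp, for all points of the strip with $\varphi$ in window $j$,
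$$\|e^{-h\tau_\varphi}g^{(k)}(\vartheta)-\tilde x^{(k)}(\varphi)\|\le T^{\gamma-1}(M_j+1)u .\tag{4.6}$$
Hence $|\bar a_n(\vartheta)-A_n(\varphi)|\le\delta_j:=CT^{\gamma-1}(M_j+1)N_j$. Since $r-1\ge p$, (4.4) gives
$$\Big(\sum_j\delta_j^{r-1}\Big)^{1/(r-1)}=O_P\big(T^{\gamma-1+1/p}(\log T)^2\big),$$
and the exponent of $T$ is negative. The lengths $\ell_j$ of $A_n$ on the windows satisfy $\max_j\ell_j=O_P(\log T)$ by Lemma 2.3(b). Thus $\sum_j(1+\ell_j)\delta_j^{r-1}=o_P(1)$.

Consider the windows with $M_j\vee N_j>R$. By (2.5), the $(s\epsilon_n+\delta_j)$-neighborhoods of their images under $A_n$ have total volume at most
$$Cs^{r-1}T^{-1}\sum_j(1+M_jN_j)\mathbf 1\{M_j\vee N_j>R\}+o_P(1).$$
By Lemma 3.3 and (3.4), this is small in probability for large $R$. Recall that $Y$ has a density and is independent of these sets.

Consequently, whenever a random point of the strip has $\bar a_n(\vartheta)$ or $A_n(\varphi)$ within $O_P(\epsilon_n)$ of $Y$, its window satisfies $M_j\vee N_j=O_P(1)$. Since $r\ge3$, we have $T^{\gamma-1}=o(\epsilon_n)$. So, uniformly on the part of the strip above that window, (4.6) yields
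$$\bar a_n(\vartheta)-A_n(\varphi)=o_P(\epsilon_n),\qquad\log(\|g^{(k)}(\vartheta)\|/u)=h\tau_\varphi+O_P(1).\tag{4.7}$$

**Step 4. A candidate.** For small $\zeta>0$ let $J^\zeta=[\varphi_-+\zeta,\varphi_+-\zeta]$, and let $\varphi^\dagger$ attain $\Delta_n(J^\zeta)$. By Lemma 4.1 and Proposition 4.2, the vector $v=Y-A_n(\varphi^\dagger)$ is $O_P(\epsilon_n)$. Let $v',v''=O_P(\epsilon_n)$ attain the minimum in (2.4).

For each $|h|\le h_n$ choose $\beta$ so that the first residual in (1.1), at $(\beta,\eta(\varphi^\dagger)-h,\varphi^\dagger)$, equals $v'$. This $\beta$ is continuous in $h$. By (2.3) it equals $\beta(\varphi^\dagger)+o_P(1)$ uniformly, so these parameters lie in $\Theta$ whp.

By (4.5), Step 1 and the intermediate value theorem, the last residual equals $v''$ for some such $h$. By (4.7), the middle residual is then $v+o_P(\epsilon_n)$. Therefore
$$\text{the minimum in (1.1) is at most }\Delta_n(J^\zeta)+o_P(\epsilon_n)=O_P(\epsilon_n).\tag{4.8}$$

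**Step 5. The minimizer.** By (4.8), all residuals at $\hat\theta_n$ are $O_P(\epsilon_n)$. The first residual and (2.3) give $\mu_{\hat\theta_n}\overset{P}{\to}\mu_{\theta_0}$. The last residual and (4.5) place $\hat\theta_n$ in the strip whp. The middle residual shows that (4.7) applies.

Comparing the sample variances in (4.7) gives $\hat h\,\tau_{\hat\varphi_n}=O_P(1)$, that is, $\hat h=O_P(1/\log n)$. This proves (a). It follows that $\hat\theta_n-\theta(\hat\varphi_n)\overset{P}{\to}0$. As $\Theta$ is closed, also $\operatorname{dist}(\hat\varphi_n,J)\overset{P}{\to}0$.

By (2.4), (4.7) and (4.8), $|A_n(\hat\varphi_n)-Y|\le\Delta_n(J^\zeta)+o_P(\epsilon_n)$. Fix $\varphi$ in the interior of $J^\zeta$, and put $J_1=[\varphi_--\zeta,\varphi]$ and $J_2=[\varphi,\varphi_+-\zeta]$. Whp the event $\{\hat\varphi_n\le\varphi\}$ implies $\Delta_n(J_1)\le\Delta_n(J_2)+o_P(\epsilon_n)$.

Given $Y$, the variables $W_i^{r-1}$ of Proposition 4.2 are independent and exponential, and their rates do not both vanish. Hence, for every closed box $B\subset\mathbb R^r$,
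$$\limsup_n\mathbb P(Y\in B,\hat\varphi_n\le\varphi)\le\mathbb E\Big[\frac{\Lambda_{J_1}(Y)}{\Lambda_{J_1}(Y)+\Lambda_{J_2}(Y)};\,Y\in B\Big].$$
The symmetric bound holds for $\{\hat\varphi_n>\varphi\}$. As $\zeta\downarrow0$ the two bounds add up to $\mathbb P(Y\in B)$, so both are limits. This proves the convergence in (b). The last assertion follows because all components of $\theta(\cdot)$ increase strictly. ∎

**Proposition 4.4 (Full support).** *If, in addition, $\nu$ is symmetric with support $\mathbb R$, then the density of $\Phi$ is positive on all of $J$.*

*Proof.* Let $\mathcal A$ be the closure of the set of all $a(x)$, where $x$ is a finite sequence with positive entries. We show that $p_\varphi$ has support $\mathcal A$ for every $\varphi$. One inclusion follows from $\tilde x\ge0$.

For the other, fix such a sequence $x=(x_1,\dots,x_k)$ and $R>0$. Consider a step path with one jump at each time $j-1/2$, $j\le k$. Choose the jump sizes successively so that $\chi_j=Rx_j$, and choose $d'\ge k$ with $e^{X_{d'}}<1/2$.

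With positive probability, $L$ is on $[0,d']$ the sum of a step path with nearby jump times and sizes, and a remainder with arbitrarily small supremum and sum of squared jumps. By (A.1), the event
$$E=\{\|(\chi_1,\dots,\chi_{d'})-Rx\|\le1,\ e^{X_{d'}}\le1\}$$
therefore has positive probability.

Take $\delta=1$ and the first block in which $\sigma$ exists. By Lemma 3.3, with probability at least $c$ there is such a block and, after deleting its entries beyond $\sigma$, the sequence $\tilde x$ has norm at most $Cu$. These constants do not depend on $R$, and the noise after $\sigma$ in that block is independent of this event.

By (2.1) and (2.2), with probability at least $c\,\mathbb P(E)$ a shift of $\tilde x/\tilde V_\sigma$ is within $C$ of $Rx$. Lemma 2.3(a) then gives $|a(\tilde x)-a(x)|\le C/(R\rho(x))$. Letting $n\to\infty$ and then $R\to\infty$ shows that $a(x)$ lies in the support of $p_\varphi$.

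The stable density of $S^\varphi(0)$ is continuous. By Fatou's lemma, $p_\varphi$ has a lower semicontinuous version. The sets $\{p_\varphi>0\}$ and $\{p_{\varphi_0}>0\}$ are then open and dense in $\mathcal A$, so they intersect in a set of positive volume. By Lemma 4.1, $\int p_{\varphi_0}\lambda_\varphi/\Lambda_J>0$. ∎

**Remark 4.5.** For $K=1$, definition (4.1) factorizes as
$$\lambda_\varphi(y)=\omega(\varphi)\,p_\varphi(y)\,v_\varphi(y),$$
where $v_\varphi(y)$ is the mean speed of $t\mapsto A^\varphi(t/\omega(\varphi))$ given its position $y$. So $\omega$ takes the place of a prior in (1.2).

Consider the jump processes with Lévy measures $(1+\varphi z^2)^\kappa\nu(dz)$. Their Fisher information per unit time is $\kappa^2\iota$, and their relative entropy rate with respect to the original jumps is $\kappa m$. Hence $\omega$ is the Jeffreys prior of this family divided by the square root of its entropy rate.

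**Remark 4.6.** The Variance Gamma process of [10] satisfies (A1), (A2) and the assumption of Proposition 4.4. For its parameter $C=1$, condition (A3) reads $\varphi_0<\eta_0<\varphi_0+\frac32\varphi_0^2$.

**Remark 4.7.** Theorem 4.3 does not cover $r=2$, the least squares auxiliary estimator, or the boundary case $\kappa=2$. The scales in the proof are logarithmic in $n$, and we make no claim about the accuracy of the limit at usual sample sizes.

## A Appendix to Section 2

*Proof of Lemma 2.1.* (a) For adapted càdlàg $f$ of finite variation, integration by parts gives
$$\int_0^1f_{s-}\,dL_s=f_0L_1+\int_{(0,1]}(L_1-L_s)\,df_s .\tag{A.1}$$
We use the right-hand side as our version. It is a linear functional of norm at most $2\sup_{[0,1]}|L|$ on the Banach algebra $BV[0,1]$.

For $\operatorname{Re}\varphi>0$ the map $\vartheta\mapsto X(\vartheta)\in BV[0,1]$ is holomorphic. On compact sets its norm is at most $C+C\sum_{0<s\le1}\log(1+(\Delta L_s)^2)$, which has all exponential moments by (A1). This gives the assertions on $Z_1$ and $e^{X_t-X_s}$. The field $V_0$ is holomorphic because its integrand is bounded in modulus by the integrand at $(\operatorname{Re}\eta,|\varphi|)$.

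For real $\vartheta$ and $s\in[0,1]$ write $\sqrt{V_s}=e^{X_s/2}(\sqrt{V_0}+f_s)$, where
$$f_s=\Big(V_0+\int_0^se^{-X_v}dv\Big)^{1/2}-\sqrt{V_0}.$$
The function $f$ increases from $0$ to at most $e^\eta/(2\sqrt{V_0})$, and it depends continuously on $\vartheta$ in $BV[0,1]$. So $G_1$ is continuous, and $G_1/\sqrt\beta=\sqrt{V_0}Z_1+R/\sqrt{V_0}$, where $|R|$ has a bound of the required kind. Squaring and using $V_0\ge1/\eta$ proves (a).

(b) As functions of the two jump sizes in the first interval,
$$e^{X_1}=c_3(1+\varphi U_1^2)(1+\varphi U_2^2),$$
$$Z_1=z_0+c_1U_1+\sqrt{1+\varphi U_1^2}\,\Big(z_1+c_2U_2+z_2\sqrt{1+\varphi U_2^2}\Big).$$
The coefficients $c_j>0$ and $z_j\in\mathbb R$ depend on the remaining noise. The Jacobian determinant is $2c_3\varphi(c_2U_1-c_1U_2)+O(U_1^2+U_2^2)$. Being real analytic, it is non-zero a.e.

The same holds in each interval. So $U\mapsto(e^{X_j-X_{j-1}},Z_j)_{j\le d}$ has full rank a.e., and all $Z_j\ne0$ a.e. Where all $Z_j\ne0$, the map from these coordinates to $H$ has rank $d+1$. ∎

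*Proof of Lemma 2.2.* Write $\kappa=\kappa_\vartheta$ in this proof, and put $f(s)=\mathbb EV_0^s$. By Maulik and Zwart [21, Lemma 2.1],
$$f(s)=-\frac{s}{\Psi_\vartheta(s)}\,f(s-1),\qquad0<s<\kappa .$$
This continues $f$ meromorphically to $0<\operatorname{Re}s<\kappa+1$.

The zero of $\Psi_\vartheta$ at $\kappa$ is simple. By (A2), $\operatorname{Re}\Psi_\vartheta(\kappa+it)<0$ for $t\ne0$. By dominated convergence, $\Psi_\vartheta(s)/s\to-\eta$ as $|\operatorname{Im}s|\to\infty$, locally uniformly in $\vartheta$ and $\operatorname{Re}s>0$. By compactness there is $\delta\in(0,1)$, independent of $\vartheta$, such that $\kappa$ is the only pole of $f$ in $|\operatorname{Re}s-\kappa|\le\delta$. Away from this pole, $f$ is uniformly bounded in that strip.

Mellin inversion and a shift of the contour give, uniformly in $\vartheta$,
$$\int_y^\infty\mathbb P(V_0>v)\frac{dv}v=\frac1{2\pi i}\int_{\operatorname{Re}s=\kappa-\delta}\frac{f(s)y^{-s}}{s^2}\,ds=\frac{C_\vartheta}{\kappa}y^{-\kappa}+O(y^{-\kappa-\delta}).$$
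Here $C_\vartheta=f(\kappa-1)/\Psi_\vartheta'(\kappa)$ is positive and continuous. Take differences between $y$ and $y(1\pm\zeta)$, use monotonicity of the tail, and let $\zeta\downarrow0$. ∎

*Proof of Lemma 2.3.* (a) Put $\rho=\rho(x)$ and $\delta=\|x-y\|$. Since $F$ is bounded, we may assume $\delta\le\rho/(2r)$. Let $\mathsf X,\mathsf Y$ be the matrices whose columns are the first $r$ lags of $x$ and $y$. Their least singular values are at least $\rho/2$. The residual $e=x-\mathsf Xa(x)$ satisfies $\mathsf X^\top e=0$.

The inverse of the Toeplitz matrix of $S(x)$ equals $\sum_{j=0}^rf_jf_j^\top/v_j$. Here $f_j$ is the prediction error filter of order $j$, which is causal and hence bounded, and $v_j\ge v_r=\|e\|^2$ is its error variance. Therefore $\|e\|\le C\rho$.

Now $y-\mathsf Ya(x)=e+e'$ with $\|e'\|\le C\delta$, and
$$a(y)-a(x)=(\mathsf Y^\top\mathsf Y)^{-1}(\mathsf Y-\mathsf X)^\top e+(\mathsf Y^\top\mathsf Y)^{-1}\mathsf Y^\top e' .$$
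Both terms are $O(\delta/\rho)$.

(b) By Cramer's rule, each coordinate of $a(x(t))$ is a quotient $f=P/Q$ of holomorphic functions. They are bounded by $CM^{2r}$ on $|z|\le2$, and $Q(0)\ge\rho(x(0))^{2r}$. By Jensen's formula for $P-vQ$, the equation $f=v$ has at most
$$C\log\frac{CM^{2r}}{\rho(x(0))^{2r}\,|f(0)-v|}$$
solutions in $[-1,1]$. The integral of this count over the bounded range of $f$ is the total variation of $f$. ∎

## B Appendix to Section 3

*Proof of Lemma 3.2.* Cut $I$ into $O(T^2)$ cells of length at most $T^{-2}$. Their number is tame, so it suffices to treat one cell, or one pair of cells. For $p\ge1$ and $B\subset[0,\infty)$, Minkowski's inequality gives
$$\Big\|\int_Be^{X_s}ds\Big\|_{L^p}\le\int_Be^{s\Psi(p)/p}ds .\tag{B.1}$$
We also use that the $\ell^p$-norm dominates the $\ell^2$-norm for $p\le2$.

(a) We may assume $\gamma<1$. Let $\varphi^*$ be the right endpoint of the cell. All parameters in question are dominated by $\vartheta^*=(\eta(\varphi^*)-2h_n,\varphi^*)$, and
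$$\Psi_{\vartheta^*}(\kappa\pm1/T)=\pm m(\varphi^*)/T+O(h_n).$$
On the cell, $\tau_\varphi$ varies by $O(1)$. We have
$$V_i(\eta(\varphi)-h,\varphi)=\int_0^\infty e^{hs}\,e^{X_i(\varphi)-X_{i-s}(\varphi)}ds .$$
On the range $|s-\tau_\varphi|\le T^{1+\gamma/2}$ we have $e^{h(s-\tau_\varphi)}=1+o(T^{\gamma-1})$.

For the part below this range, apply (B.1) at $\vartheta^*$ with $p=\kappa+1/T$. For the part above it, take $p=\kappa-1/T$. In both cases the $p$-th moment of the supremum over $h$ and the cell is at most a tame multiple of $u^{p-\kappa}e^{-cT^{\gamma/2}}$.

Multiply these parts by $D_{i+1}/u$ and sum the $p$-th moments over the $n=u^\kappa$ times. Their $\ell^2$-norms are then seen to be negligible. Since $e^{h_n\tau_\varphi}$ is tame, the claim for $w$ follows. The claim for $x$ follows from Cauchy's estimate $|\partial_\eta Z_i^2|\le CD_i$.

(b) Now dominate the cell by $\vartheta^*=(\eta(\varphi^*)-CT^{-2},\varphi^*)$. Take $p=\kappa-C_1T^{-2}$, with $C_1$ so large that $\Psi_{\vartheta^*}(p)\le-T^{-2}$. Then $u^p\asymp n$, and $\mathbb Ew_1(\vartheta^*)^p$ is tame by (B.1).

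At $j$ steps after a restart, the $p$-th moment of the supremum of the error over the cell is at most a tame multiple of $e^{-j/T^2}$. The sum over a block is tame. The expected number of indices kept in exactly one of $w,\tilde w$ is $O(n/b+\sqrt{nb})$. Hence
$$\mathbb E\sup\sum_i|w_i-\tilde w_i|^p/u^p$$
is at most a tame multiple of $1/b$, which is negligible. Finally, $|x_i-\tilde x_i|\le|w_i-\tilde w_i|$.

(c) Take two cells with right endpoints $\varphi,\psi$ at distance at least $T^{-3/4}/2$. Let $\vartheta^*,\vartheta^{**}$ dominate them as in (b). Put $\Psi_2(q)=\log\mathbb Ee^{q(X_1(\vartheta^*)+X_1(\vartheta^{**}))}$. The definition of $\eta(\cdot)$ gives
$$\Psi_2(\alpha)=-\frac12\int\big((1+\varphi z^2)^\alpha-(1+\psi z^2)^\alpha\big)^2\nu(dz)+O(T^{-2})\le-cT^{-3/2}.$$
Put $q=\alpha+c'T^{-3/2}<1$ with $c'$ small. Then each of $\Psi_2(q)$, $\Psi_{\vartheta^*}(q)$ and $\Psi_{\vartheta^{**}}(q)$ is at most $-cT^{-3/2}$. For fixed parameters, such mixed moments are used in [8].

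Insert the bound $w_i\le D_i\sum_{l\ge1}e^{X_{i-1}-X_{i-l}}D_{i-l}$ into $\mathbb E(w_i(\vartheta^*)w_j(\vartheta^{**}))^q$, and use subadditivity of $v\mapsto v^q$. The term with indices $l,l'$ factorizes over unit time intervals. At most four factors contain a $D$, and these are bounded. At least $\max(l,l')-3$ other factors occur, each at most $e^{-cT^{-3/2}}$. So the mixed moment is tame, uniformly in $i,j$.

Call a block active at a parameter if its part of $\tilde w$ has norm greater than $u/b$ there. By Markov's inequality, the expected number of blocks active in both cells is at most a tame multiple of
$$(n/b)\,b^2\,(b/u)^{2q}\le b^3e^{-c\sqrt T},$$
which is negligible.

Assign each block to the first interval $I_l$ on which it is active, if there is one. Let $\tilde x^{[l]}$ consist of the blocks assigned to $I_l$. By Poisson thinning, the fields $S(\tilde x^{[l]})$ are independent. Outside an event of negligible probability, all other blocks are inactive on $I_l$. With $p$ as in (b), we then have on $I_l$
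$$\|\tilde x-\tilde x^{[l]}\|^2/u^2\le b^{p-2}\sum_i(\tilde w_i/u)^p .$$
The supremum of the last sum over $I$ has tame mean, and $b^{p-2}$ is negligible. ∎

## C Appendix to Section 4

Let $A$ be a $C^1$ curve in $\mathbb R^r$ on a compact interval. Let $\ell$ be its arc length measure, $|\ell|$ its length, and $\mathcal T$ its closed $\epsilon$-neighborhood. For $0<\zeta<1/3$, call a parameter $t$ *$\zeta$-flat* if it lies in a parameter interval such that:

1. on this interval the unit tangent exists and is within $\zeta$ of its value at $t$;
2. the interval carries arc length at least $6\epsilon$ on each side of $t$;
3. outside the interval, $|A-A(t)|>4\epsilon$.

Let $\ell^\sharp$ be the arc length measure of the parameters which are not $\zeta$-flat. Put
$$\mathsf k(y)=\pi^{-1}(1-|y|^2)^{-1/2}\mathbf 1\{|y|<1\},\qquad\mathsf k_\epsilon(y)=\epsilon^{-r}\mathsf k(y/\epsilon).$$
This is Archimedes' kernel, known from Tarski's plank problem. Its integral along every line meeting the open unit ball equals $1$. Hence $\int\mathsf k=c_r$.

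**Lemma C.1.** *There is a function $e(\zeta)$, depending only on $r$ and tending to $0$ as $\zeta\downarrow0$, such that*
$$\|\epsilon^{1-r}\mathbf 1_{\mathcal T}-\mathsf k_\epsilon*\ell\|_{L^1}\le e(\zeta)|\ell|+C|\ell^\sharp|+C\epsilon .$$

*Proof.* By scaling we may take $\epsilon=1$. Choose a maximal $1$-separated set among the images of flat parameters. The balls of radius $1/2$ around its points are disjoint and each carries length at least $1$. So the set has at most $|\ell|$ points.

Consider the ball of radius $3$ around one of these points. On this ball, $\mathbf 1_{\mathcal T}$ and $\mathsf k*\ell$ depend only on the arc of length $6$ on either side of the point. In arc length parametrization, this arc is within $6\zeta$ of its tangent segment. For the segment, the two functions agree a.e. on the ball.

Passing from the segment to the arc changes $\mathbf 1_{\mathcal T}$ on a set of volume $O(\zeta)$. It changes $\mathsf k*\ell$ by at most $12\sup_{|v|\le6\zeta}\|\mathsf k(\cdot-v)-\mathsf k\|_{L^1}$ in $L^1$. These balls therefore contribute at most $e(\zeta)|\ell|$.

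A point $y$ outside all these balls is at distance more than $2$ from the image of every flat parameter. So $\mathsf k*\ell(y)=\mathsf k*\ell^\sharp(y)$. If also $y\in\mathcal T$, then either the ball of radius $2$ around $y$ has $\ell^\sharp$-mass at least $1$, or it contains the whole curve. Integrating over $y$ gives the remaining terms $C|\ell^\sharp|+C$. ∎
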